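# On the Cost of Frequency Resolution: Nearly Optimal Approximate Fourier Transforms on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph filter that separates frequencies at distance $\varepsilon$ uses on the order of $1/\varepsilon$ exchanges between neighbors. We show that an entire Fourier transform of this resolution costs barely more. Consider the Laplacian of an unweighted graph of bounded degree, and allow a fixed fraction of the energy of the basis to lie outside its nominal frequency bands. For every $\alpha>0$, we construct an exactly unitary transform of resolution $\varepsilon$ from $O(\varepsilon^{-1-\alpha})$ layers of complex $2\times2$ butterflies. The butterflies act in place along edges, and each is chosen by a randomized rule that sees only a ball of radius $O(\varepsilon^{-1-\alpha})$. The exponent $1$ is optimal: cubic graphs of large girth need $\Omega(1/\varepsilon)$ butterflies per node, even with global design and butterflies between arbitrary nodes. The distribution of the Fourier coefficients transfers between graphs with similar local distributions, and the transform extends to graphings that are limits of finite graphs.

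## 1 Introduction

The graph Fourier transform is the basic tool of frequency analysis in graph signal processing (GSP) [1]. Unlike a graph filter, it is a global object: it is defined by the eigenvectors of the whole graph, and applying it directly takes $n^2$ operations on $n$ nodes. Roddenberry, Gama, Baraniuk and Segarra [2] showed that one summary of this transform, the power spectral distribution, is nevertheless governed by the distribution of rooted balls. For the limit objects of their theory, they noted the difficulty of defining the transform itself and worked with moments instead. This leaves a natural question. Once a frequency resolution is fixed, is the transform itself a local operation, and what does that resolution cost?

Fast graph Fourier transforms have mostly been sought by numerical optimization. The closest work is that of Le Magoarou, Gribonval and Tremblay [3], who truncate the Jacobi algorithm and observe experimentally that $O(n\log n)$ Givens rotations approximately diagonalize several families of Laplacians. Other optimization schemes appear in [4, 5]. Graph symmetry [6] and manifold geometry [7] can also be exploited. In the filter bank literature, tight vertex-frequency frames exist on every graph but are redundant [8], while the critically sampled designs of [9, 10] rely on bipartite structure or on interpolation from sampling sets. These works do not determine the worst-case trade-off between resolution and the number of rotations.

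We determine the exponent of this trade-off for Laplacians of unweighted bounded-degree graphs, with complex rotations and a fixed mean-square leakage. After setting up the problem in Sections 2 and 3, we make the following contributions:

1. We give a local rule that produces a unitary transform of resolution $\varepsilon$ with $\varepsilon^{-1-o(1)}$ layers of butterflies on edges. The dependence on the leakage is polynomial (Section 4).
2. We prove that $\Omega(1/\varepsilon)$ butterflies per node are necessary on cubic graphs of large girth (Section 5).
3. We show that the joint distribution of frequencies and Fourier coefficients is transferable in the sense of [2] (Section 6).
4. We extend the transform to graphings that are limits of finite graphs (Section 7).

## 2 Graph Signal Processing at Finite Resolution

Let $\mathbb G_D$ be the set of finite simple graphs of maximum degree at most $D$. For $G\in\mathbb G_D$ on $n$ nodes, let $S$ be the Laplacian, whose spectrum lies in $[0,2D]$. Signals are vectors in $\mathbb C^n$, and $e_v$ is the impulse at node $v$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms.

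**Definition 1.** Let $U$ be unitary with columns $u_v$, and let $\Lambda=\operatorname{diag}(\lambda_v)$ be real. The *leakage* at resolution $\varepsilon$ is
$$\operatorname{leak}_\varepsilon(U,\Lambda)=\frac1n\sum_v\big\|\mathbf 1_{\{|S-\lambda_v|>\varepsilon\}}\,u_v\big\|^2,$$
where the indicator denotes a spectral projection of $S$. We call $(U,\Lambda)$ an *$(\varepsilon,\eta)$-Fourier transform* if the leakage is at most $\eta$.

Each node thus holds one frequency $\lambda_v$ and one coefficient $[U^*x]_v$. Inversion and Parseval's identity are exact. Clipping $\lambda_v$ to $[0,2D]$ cannot increase the leakage, so we assume that it lies there.

One such transform approximates all filters at once. The $v$th column of $h(S)U-Uh(\Lambda)$ is $(h(S)-h(\lambda_v))u_v$. Hence every $L$-Lipschitz $h$ with $|h|\le1$ satisfies
$$\tfrac1n\|h(S)-Uh(\Lambda)U^*\|_F^2\le L^2\varepsilon^2+4\eta. \tag{1}$$
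This also bounds the mean squared error per node for random inputs with $\mathbb E\,xx^*\preceq I$. In the same way,
$$\tfrac1n\|S-U\Lambda U^*\|_F^2\le\varepsilon^2+4D^2\eta, \tag{2}$$
which is the error criterion of [3].

## 3 A Local Framework for Fast Transforms

A *butterfly* is a unitary matrix that acts nontrivially on at most two coordinates. A *layer* is a product of butterflies supported on pairwise disjoint edges or single nodes of $G$. A *circuit of depth $T$* is a product of $T$ layers. It uses at most $Tn$ butterflies and $T$ rounds of communication, and each node stores a single signal value between rounds.

We also ask that the circuit be designed locally. To break symmetry, give each node an independent uniform *seed* in $[0,1]$. The rooted $T$-ball at $v$ is the subgraph induced by the nodes within $T$ hops of $v$, rooted at $v$.

**Definition 2.** A *rule of cost $T$* assigns a circuit of depth at most $T$ to every seeded graph in $\mathbb G_D$. The butterflies touching a node $v$ must be determined by the seeded rooted $T$-ball at $v$, measurably and invariantly under isomorphism. If the rule also assigns frequencies, the same is required of $\lambda_v$.

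Cost measures depth and design radius, and does not count the computation within a ball that selects the butterflies. When rules are composed, depths add, while the design radius is the largest of the radii. Under a rule of cost $T$, the vector $u_v$ is supported in the $T$-ball at $v$ and is determined by the seeded $2T$-ball.

## 4 A Fast Local Fourier Transform

**Theorem 1.** There is an absolute constant $c$ such that, for all $D\ge1$ and $\alpha>0$, there is a constant $C_{D,\alpha}$ with the following property. For all $\varepsilon,\eta\in(0,1)$, there is a rule of cost
$$T\le C_{D,\alpha}\,\eta^{-c}\,\varepsilon^{-1-\alpha}$$
whose output satisfies $\mathbb E\operatorname{leak}_\varepsilon(U,\Lambda)\le\eta$ on every $G\in\mathbb G_D$.

The proof is given in Appendices A–D. In particular, every graph in $\mathbb G_D$ has an $(\varepsilon,\eta)$-Fourier transform of this depth. Taking $\eta=\varepsilon^2$ in (2) gives a Frobenius error of $O_D(\varepsilon\sqrt n)$ with $O_D(n\varepsilon^{-O(1)})$ butterflies.

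The theorem covers expanders, which cannot be cut into small pieces by deleting few edges. Its proof has three steps.

First, we sample wave packets from a tight frame of the kind used in [8], with duration $K$ proportional to $1/\varepsilon$. Mixing nearby packets of equal frequency gives a square matrix. A resolvent argument from random matrix theory [11, 12] shows that this matrix has few small singular values, so its unitary polar factor is still localized in frequency.

Second, we generate all packets in one pass. We run an evolution for $K$ steps and perturb each node weakly at its own frequency, as in Fermi's golden rule. A dyadic expansion, in the spirit of [13], controls the higher-order terms.

Third, we work without auxiliary memory. A packet would normally be accumulated in a register that stays fixed while the graph evolves. We instead evolve under a polynomial of the Laplacian that is flat on a narrow frequency band, and let that band serve as the register. A calculus built on product and commutator formulas [14, 15] then assembles the polar factor.

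## 5 Optimality

The dependence on $\varepsilon$ cannot be substantially improved, even if locality is abandoned.

**Theorem 2.** For every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. Let $0<\varepsilon<c_\eta$, and let $G$ be a $3$-regular graph on $n$ nodes with girth at least $1/(c_\eta\varepsilon)$. If $(U,\Lambda)$ is an $(\varepsilon,\eta)$-Fourier transform and $U$ is a product of $m$ butterflies on arbitrary pairs of nodes, then
$$m\ge c_\eta\,n/\varepsilon .$$

The proof is given in Appendix E. It combines Ailon's entropy method [16] with a delocalization argument modeled on that of Brooks and Lindenstrauss [17]. Since cubic graphs of arbitrarily large girth exist, the two theorems give the following.

**Corollary 1.** Fix $D\ge3$ and $\eta\in(0,1)$. In the worst case over $\mathbb G_D$, the number of butterflies per node needed for an $(\varepsilon,\eta)$-Fourier transform is $\varepsilon^{-1+o(1)}$ as $\varepsilon\to0$. The same holds for the least depth, and for the least cost of a rule with expected leakage at most $\eta$.

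### 5.1 Examples and Discussion

**Example: cycles.** Cut a long cycle into blocks whose length $B$ is a power of two, and apply the FFT to each block. Each basis vector satisfies $\|(S-\lambda_v)u_v\|^2=O(1/B)$. Thus $O(\log(2/\varepsilon\eta))$ butterflies per node suffice, when arbitrary pairs are allowed. By Theorem 2, this logarithmic dependence does not extend to general sparse graphs.

**Leakage cannot be removed.** On a cubic graph of girth above $2T+1$, each column of a depth-$T$ circuit is supported on an induced tree. Hence $\langle u_v,Su_v\rangle\ge3-2\sqrt2$. Some column is not orthogonal to the constant vector, and zero leakage would force $\langle u_v,Su_v\rangle\le2\varepsilon$ for that column. So for $\varepsilon<0.08$, no depth independent of the graph achieves $\eta=0$.

**Scope.** The spectral guarantee is an average over the basis, and does not bound the error for every input. The constants in Theorem 1 are large, and we do not claim that the construction is practical as it stands.

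## 6 Transferability

We recall the setting of [2]. Let $\Omega_R$ be the space of rooted $R$-balls carrying real signals, up to isomorphism. A graph with a signal induces a distribution on $\Omega_R$ through a uniformly random root. For $a>0$, two points of $\Omega_R$ are at distance $a$ if their balls differ. Otherwise their distance is the smaller of $2a$ and the Euclidean distance between the signals, minimized over rooted automorphisms. Let $W_1(\cdot,\cdot\,;a)$ be the resulting Wasserstein distance.

Fix a rule from Theorem 1, of cost $T$. Let $\nu_{G,x}$ be the law of $(\lambda_v,[U^*x]_v)$ for a uniform node $v$ and random seeds.

**Theorem 3.** Let $G_1,G_2\in\mathbb G_D$ carry real signals $x_1,x_2$, with distributions $\mu_1,\mu_2$ on $\Omega_{2T}$. If $f:[0,2D]\times\mathbb C\to[0,1]$ is measurable and $L$-Lipschitz in its second argument, then
$$\Big|\int f\,d\nu_{G_1,x_1}-\int f\,d\nu_{G_2,x_2}\Big|\le L\,W_1(\mu_1,\mu_2;1/L).$$

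The proof is given in Appendix F. The statement covers statistics that the power spectrum does not record, such as a truncated measure of the distortion caused by shrinking each coefficient by a frequency-dependent amount.

## 7 In the Limit: A Fourier Transform for Graphings

A graphing $\mathbf G$ is a bounded-degree Borel graph on a standard probability space whose partial bijections along edges preserve the measure [18]. As in [2], write $(G_j,x_j)\rightharpoonup(\mathbf G,x)$ if the distributions on $\Omega_R$ converge weakly for every $R$. Attaching independent seeds to the nodes in the component of the root gives a graphing $\mathbf G^+$, on which any rule can be run.

**Theorem 4.** Suppose that $(G_j,x_j)\rightharpoonup(\mathbf G,x)$, where $G_j\in\mathbb G_D$ and $x$ is a bounded real signal. Run the rule of Theorem 1 on $\mathbf G^+$. Then:

1. $U$ is a unitary operator on $L^2(\mathbf G^+)$.
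2. For a random root $v$, we have $\mathbb E\|\mathbf 1_{\{|S-\lambda_v|>\varepsilon\}}u_v\|^2\le\eta$, where $S$ acts on $\ell^2$ of the component of $v$.
3. The laws $\nu_{G_j,x_j}$ converge weakly to the law of $(\lambda_v,[U^*x]_v)$.

The proof is given in Appendix F. The hypothesis that $\mathbf G$ is a limit of finite graphs is also made in [2, Theorem 4]. It is a true restriction, since the Aldous–Lyons conjecture is false [19].

## 8 Conclusion

On bounded-degree graphs and at fixed leakage, a unitary Fourier transform of resolution $\varepsilon$ has worst-case cost $\varepsilon^{-1+o(1)}$ per node. Requiring local design and communication along edges does not change this exponent. The local viewpoint of [2] therefore reaches the Fourier coefficients themselves. It remains open whether the factor $\varepsilon^{-\alpha}$ can be removed, whether real rotations achieve the same exponent, and what the optimal dependence on $\eta$ is.

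## Appendix A. A Calculus of In-Place Circuits

**Conventions for Appendices A–D.** Fix $D$, an integer $k\ge5$ and a power of two $K\ge2$. Put $\ell=1+\log_2K$ and $A=S/(2D)$. Constants $C$ depend only on $D$ and $k$. The letter $P$ denotes a number with
$$P\ge P_0K^{1/k},$$
where $P_0=P_0(D,k)$ is sufficiently large; in particular, $P\ge\ell$. Exponents written $c$ or $O(1)$ are absolute and **do not depend on $k$**. When an accuracy $\delta$ is given, "polynomial" means at most $(P/\delta)^{O(1)}$.

Matrices are functions of the seeded graph. In Appendices A and B, bounds hold uniformly over graphs in $\mathbb G_D$ without isolated nodes. Splitting each seed into countably many independent seeds supplies fresh randomness. Put
$$\|X\|_{(q)}=\big(\mathbb E\,n^{-1}\operatorname{tr}|X|^q\big)^{1/q}.$$
These norms satisfy Hölder's inequality, and errors add along products of unitaries. "Within $\delta$" refers to $\|\cdot\|_{(2)}$. We write $\operatorname{Re}X=(X+X^*)/2$ and $\operatorname{Im}X=(X-X^*)/2i$. For Hermitian $X,Y$, expansion in their eigenbases gives
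$$\|f(X)Z-Zf(Y)\|_F\le\operatorname{Lip}(f)\,\|XZ-ZY\|_F. \tag{3}$$

**Definition 3.** A Hermitian $X$ is *$P$-simulable*, with exponent $c$, if:

- $\|X\|_{(q)}\le(qP)^c$ for all $q\ge2$;
- for all $\delta\in(0,1)$ and $|t|\le1$, some rule of cost at most $K(P/\delta)^c$ is within $\delta$ of $e^{itX}$.

A general $X$ is $P$-simulable if $\operatorname{Re}X$ and $\operatorname{Im}X$ are.

Replacing $P$ by a fixed power only changes the exponent. A diagonal matrix is $P$-simulable if its entries are bounded by $P^{O(1)}$ and determined by balls of radius $KP^{O(1)}$, since a diagonal unitary is a single layer.

**Lemma 1.** Let $X,Y,X_1,\dots,X_m$ be $P$-simulable, with $m\le P$. Let $f:\mathbb R\to\mathbb R$ have supremum norm and Lipschitz constant at most $P$. Assume that $X$ is Hermitian wherever $e^{iX}$ or $f(X)$ appears. The following are $P$-simulable, with exponents depending only on those in the hypotheses:

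(a) any $Z$ with $\|Z\|_{(q)}\le(qP)^c$ that, for each $\delta$, is within $\delta$ of a $(P/\delta)$-simulable matrix of exponent $c$;

(b) $X^*$, $e^{iX}Ye^{-iX}$, $[X,Y]$, and $\sum_ja_jX_j$ for scalars $|a_j|\le P$;

(c) the diagonal parts of $X$, $XY$ and $f(X)$;

(d) $XY$;

(e) $f(X)$.

*Proof.* The moment bounds follow from Hölder's inequality and the fact that passing to a block diagonal contracts Schatten norms. Part (a) follows from (3).

(b) Adjoints are immediate. For the rest it suffices to take Hermitian matrices and real scalars. The exponential of a conjugate is $e^{iX}e^{itY}e^{-iX}$. For $|\theta|\le1$, Taylor's formula and Hölder's inequality give
$$\Big\|\prod_je^{i\theta a_jX_j}-e^{i\theta\sum_ja_jX_j}\Big\|_{(2)}\le\theta^2P^{O(1)},$$
$$\big\|e^{i\theta X}e^{i\theta Y}e^{-i\theta X}e^{-i\theta Y}-e^{-\theta^2[X,Y]}\big\|_{(2)}\le|\theta|^3P^{O(1)}.$$
Repeat these products $L$ times, with $\theta=t/L$ and $\theta^2=|t|/L$ respectively. Exchange $X$ and $Y$ if needed to fix the sign. A polynomial $L$ gives error at most $\delta/2$. Then replace each factor by a circuit of inverse-polynomial accuracy.

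(c) Let $\mathcal C$ be a circuit within $\theta^4$ of $e^{i\theta X}$. Their difference has operator norm at most $2$, so its $(4)$-norm is at most $2\theta^2$. Hence
$$\|(\mathcal C-I)/(i\theta)-X\|_{(4)}\le\theta P^{O(1)}.$$
Applying this to real and imaginary parts shows that $X$ and $XY$ are within $\delta$ of linear combinations of circuits of cost $K(P/\delta)^{O(1)}$, with coefficients of polynomial total size.

The same is true of $f(X)$, by the following form of Fejér's theorem. Suppose that a function on $[-Q,Q]^d$, $d\le2$, has supremum norm and Lipschitz constant at most $Q$. It is then uniformly within $\delta$ of a trigonometric polynomial whose number of terms, frequencies and coefficients are $(Q/\delta)^{O(1)}$. This polynomial is bounded on all of $\mathbb R^d$ by the supremum norm of the function. (Reflect the function to make it periodic, and take a Fejér mean.) The expected fraction of eigenvalues of $X$ outside $[-Q,Q]$ is at most $\|X\|_{(2)}^2/Q^2$, so a polynomial $Q$ suffices.

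The diagonal of such a combination of circuits is polynomially bounded and is determined by balls of radius $K(P/\delta)^{O(1)}$. Apply (a).

(d) Give each node a fresh uniform class in $\{1,\dots,s\}$. Let $Q_a$ be the coordinate projections onto the classes, and put $\mathcal P(H)=\sum_aQ_aHQ_a$. If $H$ is independent of the classes, then
$$\|\mathcal P(H)-\operatorname{diag}H\|_{(2)}\le s^{-1/2}\|H\|_{(2)}. \tag{4}$$
Set $\tilde X=X-\mathcal P(X)+\operatorname{diag}X$, and define $\tilde Y$ likewise. For $a\ne b$,
$$[Q_a,[X,Q_b]]=Q_aXQ_b+Q_bXQ_a,$$
and one more commutator with $Q_a$ changes the sign of the second term. Also $Q_a\tilde XQ_a=\operatorname{diag}(Q_aX)$. So every block $Q_a\tilde XQ_b$ is simulable, by (b) and (c). The identity
$$\tilde X\tilde Y-\mathcal P(\tilde X\tilde Y)=\sum_{a\ne a'}\sum_b\,[Q_a\tilde XQ_b,\;Q_b\tilde YQ_{a'}]$$
shows that $Z=\tilde X\tilde Y-\mathcal P(\tilde X\tilde Y)+\operatorname{diag}(XY)$ is $(sP)$-simulable. By (4), Hölder's inequality and $\|\cdot\|_{(4)}\le\|\cdot\|_{(2)}^{1/3}\|\cdot\|_{(8)}^{2/3}$, it is within $P^{O(1)}s^{-1/6}$ of $XY$. Take $s$ polynomial and apply (a).

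(e) Let $\zeta$ be a diagonal matrix of fresh independent signs. The average of $s$ independent copies of
$$[f(X),\zeta]\zeta=f(X)-\zeta f(X)\zeta$$
is within $Ps^{-1/2}$ of $f(X)-\operatorname{diag}f(X)$. By (a)–(d), it suffices to treat $[f(X),\zeta]$.

In an eigenbasis of $X$, this commutator multiplies the entries of $\zeta$ by $f(\lambda)-f(\lambda')$. Define
$$g(a,b)=\chi(a)\Big[f\Big(\frac b{2a}+\frac a2\Big)-f\Big(\frac b{2a}-\frac a2\Big)\Big],$$
where $\chi$ vanishes for $|a|\le\kappa$, equals $1$ for $|a|\ge2\kappa$, and is linear in between. Then $g(\lambda-\lambda',\lambda^2-\lambda'^2)$ differs from $f(\lambda)-f(\lambda')$ by at most $2\kappa P$. Also $|g|\le2P$, and its Lipschitz constant on $[-2Q^2,2Q^2]^2$ is $(PQ/\kappa)^{O(1)}$.

Approximate $g$ on this square by a Fejér polynomial $\sum_j\hat g_je^{i(s_ja+t_jb)}$. The corresponding matrix is
$$\sum_j\hat g_j\,e^{i(s_jX+t_jX^2)}\,\zeta\,e^{-i(s_jX+t_jX^2)}.$$
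Since $\zeta$ is unitary, the rows and columns with eigenvalue outside $[-Q,Q]$ contribute an error $O(P\|X\|_{(2)}/Q)$. For suitable polynomial $Q$ and $1/\kappa$, the matrix is therefore within $\delta$ of $[f(X),\zeta]$. It is $(P/\delta)$-simulable by (b) and (d), so (a) applies. ∎

Applications of Lemma 1 will be nested to a depth bounded by an absolute constant, so all exponents stay absolute.

**Lemma 2.** (a) Let $p$ be a real polynomial of degree below $2k$ with coefficients bounded by $C$. For $\xi\in(0,1)$, some rule of cost $C/\xi$ is within $\xi^k$ of $e^{ip(A)}$. In particular, $A$ is $P$-simulable.

(b) Every unitary on the nodes of a connected $m$-node subgraph is a circuit of depth $Cm$ on that subgraph.

*Proof.* (a) Use the seeds to choose a shortest path for each pair of distinct nodes at distance below $2k$. Two pairs conflict if their paths meet. Each pair has at most $\Delta\le C$ conflicts.

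Color the pairs in rounds. Each uncolored pair tries one of $2\Delta$ colors at random, and keeps it unless a conflicting pair holds or tries that color. A try succeeds with probability at least $1/2$. After $C\log(2/\xi)$ rounds, deleting the entries of uncolored pairs changes $p(A)$ by at most $\xi^k/2$ in $\|\cdot\|_{(2)}$.

What remains is a diagonal matrix plus one matrix for each color. The exponential of each has depth at most $4k$: swap values along the disjoint paths, apply a butterfly, and swap back. For a sum of at most $C$ Hermitian matrices of norm at most $C$, Suzuki's formula [14] approximates the unitary exponential to operator-norm error $CL^{-2k}$ using $CL$ exponentials of the summands. Take $L=\lceil C/\xi\rceil$.

(b) The nodes of a tree can be ordered so that consecutive nodes are at distance at most $3$ [20]. Givens elimination diagonalizes an $m\times m$ unitary in at most $2m$ parallel steps of butterflies on consecutive coordinates [21]. In each step, the connecting paths split into $C$ families of disjoint paths, which we implement as in (a). ∎

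## Appendix B. Generating the Wave Packets

We use the moment generating function bound behind the matrix Bernstein inequality [22], applied to Hermitian dilations. Let $Z_v$ be independent centered $d_1\times d_2$ matrices with $\|Z_v\|\le B$. Suppose that $\sum\mathbb EZ_v^*Z_v$ and $\sum\mathbb EZ_vZ_v^*$ have norm at most $B^2$. Then the singular values $s_i$ of $\sum Z_v$ satisfy
$$\mathbb E\sum_ie^{s_i/B}\le e\,(d_1+d_2). \tag{5}$$
For $d_1=d_2=n$, this gives $\|\sum Z_v\|_{(q)}\le qB$ for $q\ge2$.

For a circuit $V$ and $y\in\mathbb R^K$, define
$$\sigma_v(V,y)^2=\sum_J\Big\|\sum_{t\in J}y(t)\,V^te_ve_v^*V^{-t}\Big\|_F^2 .$$
Here $J$ runs over the $2K-1$ dyadic intervals of $\{0,\dots,K-1\}$.

**Lemma 3.** Let $V$ be a rule of cost at most $P$, and let $y_v\in\mathbb R^K$ be determined by the seeded $KP$-ball at $v$. Suppose that, conditionally on a part of the seeds that determines $V$, the $y_v$ are independent and symmetric, with
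$$|y_v(t)|\le P/\sqrt K,\qquad \mathbb E\,y_vy_v^{\mathsf T}\preceq I/K,\qquad \sigma_v(V,y_v)\le P.$$
Put $Y_t=\operatorname{diag}(y_v(t))$. Then $X=\sum_tV^tY_tV^{-t}$ is $P$-simulable.

*Proof.* **Linear terms.** Let $X_J=\sum_{t\in J}V^tY_tV^{-t}$, and stack all the $X_J$ in a block column $\mathbf X$. Then
$$\mathbf X=\sum_v\sum_ty_v(t)\,\mathbf 1_t\otimes V^te_ve_v^*V^{-t},$$
where the vector $\mathbf 1_t$ marks the $\ell$ intervals containing $t$. The summands in $v$ are conditionally independent and centered, with norm at most $P$. The covariance bound and $\sum_vV^te_ve_v^*V^{-t}=I$ show that both variances have norm at most $\ell\le P^2$.

By (5), the number $r$ of singular values of $\mathbf X$ exceeding a level $R\ge P$ satisfies
$$\mathbb E\,r\le2eKn\,e^{-R/P}. \tag{6}$$
The same argument applied to $X$ alone gives $\|X\|_{(q)}\le qP$.

**Nonlinear terms.** Write $Z\prec(a,j)$ if $Z$ is the sum of a matrix of norm at most $a$ and a matrix of rank at most $j$. Equivalently, at most $j$ singular values exceed $a$. This relation passes to submatrices. In sums both parameters add; in products the norms multiply and the ranks add.

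Let $5\ell|\theta|R\le1$. Let $\mathcal C_J$ be the product of $V^te^{i\theta Y_t}V^{-t}$ over $t\in J$, with later times on the left, and put $\Delta_J=\mathcal C_J-I$. If $J$ has halves $J^-$ and $J^+$, then $\Delta_J=\Delta_{J^+}+\Delta_{J^-}+\Delta_{J^+}\Delta_{J^-}$. Iterating gives
$$\Delta_J=i\theta X_J+\sum_{t\in J}E_t+\sum_{H\subseteq J,\ |H|\ge2}\Delta_{H^+}\Delta_{H^-},\qquad\|E_t\|\le\frac{\theta^2P^2}{2K}, \tag{7}$$
where $H$ is dyadic.

Let $\boldsymbol\Delta_h$ and $\mathbf X_h$ be the block columns of the $\Delta_J$ and the $X_J$ with $|J|=2^h$. Put $r_h=(K+2)^hr$. We prove by induction that
$$\boldsymbol\Delta_h-i\theta\mathbf X_h\prec(5\ell\theta^2R^2,\ r_h-r),\qquad\text{and hence}\qquad\boldsymbol\Delta_h\prec(2|\theta|R,\ r_h). \tag{8}$$

Fix $h'<h$. The terms of (7) with $|H^\pm|=2^{h'}$, stacked over $J$, form a product of two matrices. The right factor is the column of the $\Delta_{H^-}$, a submatrix of $\boldsymbol\Delta_{h'}$. The left factor is block diagonal with at most $K$ blocks, each a row of matrices $\Delta_{H^+}$. These matrices are normal, so each row has the same nonzero singular values as the corresponding column. By induction, the product is $\prec(4\theta^2R^2,(K+1)r_{h'})$.

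Now sum over $h'<h$, using $(K+1)\sum_{h'<h}r_{h'}=r_h-r$. The terms $E_t$ add at most $\theta^2R^2/2$ to the norm. This proves (8), including the case $h=0$.

**The circuit.** For the full interval, the product telescopes:
$$\mathcal C=V^{K-1}e^{i\theta Y_{K-1}}V^{-1}\cdots V^{-1}e^{i\theta Y_0}.$$
This is a rule of cost at most $3KP$. Since $e^{i\theta X}-I-i\theta X\prec(\theta^2R^2/2,r)$, (8) gives
$$\mathcal C-e^{i\theta X}\prec(6\ell\theta^2R^2,\ r_{\ell-1}).$$

Given $|t|\le1$, take $\theta=t/L$. Then $\mathcal C^L-e^{itX}\prec(6\ell R^2/L,\ Lr_{\ell-1})$, and this difference has norm at most $2$. By (6) and $K(K+2)^{\ell-1}\le2^{\ell^2}$,
$$\|\mathcal C^L-e^{itX}\|_{(2)}^2\le(6\ell R^2/L)^2+8eL\,2^{\ell^2}e^{-R/P}.$$
Choose $R=(P/\delta)^4$ and $L=\lceil(P/\delta)^{11}\rceil$. As $\ell\le P$, the condition on $\theta$ holds and the right side is at most $\delta^2$. ∎

**The packets.** Put $a_t=\sqrt{2/K}\sin(\pi t/K)$. For the $K$ frequencies $\omega\in\frac{2\pi}K\mathbb Z\cap(-\pi,\pi]$, define
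$$\varphi_\omega(\lambda)=K^{-1/2}\sum_{t=0}^{K-1}a_te^{it(\lambda-\omega)}.$$
For $\lambda\in[0,1]$,
$$\sum_\omega|\varphi_\omega(\lambda)|^2=1,\qquad\sum_\omega(\lambda-\omega)^2|\varphi_\omega(\lambda)|^2\le(14/K)^2. \tag{9}$$
The first statement is Parseval's identity. For the second, use $|x|\le3|1-e^{ix}|$ for $|x|\le\pi+1$, and apply Parseval's identity to the differences $a_t-a_{t-1}$, $1\le t\le K$. Here $a_0=a_K=0$, and the squares of the differences sum to at most $2\pi^2/K^2$.

Fix $\beta\in(0,1)$, and let $p_{v\omega}=\|\varphi_\omega(A)e_v\|^2$. Define $\tilde p_{v\omega}$ in the same way from the principal submatrix of $A$ on the ball of radius $\lceil12K/\beta\rceil$ at $v$. The Taylor series of the two evolutions of $e_v$ agree up to that order, which gives $|p_{v\omega}-\tilde p_{v\omega}|\le\beta/K$. Thus $q_{v\omega}=\tilde p_{v\omega}+\beta/K$ satisfies
$$q_{v\omega}\ge\max(p_{v\omega},\beta/K),\qquad\sum_\omega q_{v\omega}=1+\beta .$$

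Each node independently draws a frequency $\omega_v$ with probabilities $q_{v\omega}/(1+\beta)$, and a uniform phase $z_v$. Its packet is
$$\psi_v=z_v\,q_{v\omega_v}^{-1/2}\,\varphi_{\omega_v}(A)e_v .$$
By (9),
$$\|\psi_v\|\le1,\qquad\sum_v\mathbb E\,\psi_v\psi_v^*=\frac I{1+\beta},\qquad\mathbb E\|(A-\omega_v)\psi_v\|^2\le(14/K)^2. \tag{10}$$
Let $N$ be the matrix with columns $\psi_v$.

**Lemma 4.** If $P\ge2/\beta$, then $N$ is $P$-simulable.

*Proof.* By (5), $\|N\|_{(q)}\le q$. We check the approximation hypothesis of Lemma 1(a). Write
$$N=\sum_te^{itA}\operatorname{diag}(w_v(t)),\qquad w_v(t)=z_va_te^{-it\omega_v}(Kq_{v\omega_v})^{-1/2}.$$
Then $|w_v(t)|\le P/\sqrt K$. Averaging over $z_v$ and $\omega_v$ gives
$$\mathbb E\,w_v(t)w_v(t')=0,\qquad \mathbb E\,w_v(t)\overline{w_v(t')}=\mathbf 1_{\{t=t'\}}\,a_t^2/(1+\beta).$$
So the real and imaginary parts of $w_v$ each have covariance at most $I/K$.

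**Reference bands.** Fix $\delta$ and put $\xi=1/\lceil(P/\delta)^4\rceil$. For $b\in\xi\mathbb Z\cap[0,1]$, let $\chi_b$ be the hat function of height $1$ on $[b-\xi,b+\xi]$. These functions sum to $1$ on $[0,1]$. Call $b,b'$ *far* if $|b-b'|\ge1/(8D)$, and set
$$F_b=\sum_{b'\text{ far from }b}\chi_{b'}(A),\qquad d_b=\operatorname{diag}F_b.$$
Since no node is isolated, $\|(A-b)e_v\|^2\ge1/(4D^2)$. The spectral measure of $e_v$ therefore gives mass at least $1/(8D^2)$ to $\{|\lambda-b|\ge1/(4D)\}$. The far hats sum to $1$ on this set, so
$$d_b\succeq I/(8D^2).$$
By Lemmas 1 and 2, $\chi_b(A)$ and $d_b^{-1}$ are $(P/\delta)$-simulable.

For each far pair, Hermite interpolation gives a real polynomial $p$ of degree below $2k$, with coefficients bounded by $C$, such that on $[0,1]$
$$|p(\lambda)-\lambda|\le C|\lambda-b|^k,\qquad|p(\lambda)|\le C|\lambda-b'|^k.$$
Let $V=V_{bb'}$ be the circuit of Lemma 2(a), built from fresh seeds. For $0\le t<K$,
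$$\|\chi_b(A)(V^t-e^{itA})\|_{(2)}\le CK\xi^k,\qquad\|(V^{-t}-I)\chi_{b'}(A)\|_{(2)}\le CK\xi^k. \tag{11}$$
Thus $V$ follows the true evolution on band $b$ and leaves band $b'$ almost fixed.

**Discarding resonant nodes.** For $y=\operatorname{Re}w_v$ or $y=\operatorname{Im}w_v$, the covariance bound gives $\mathbb E\,\sigma_v(V_{bb'},y)^2\le\ell$. Replace $w_v$ by zero if any of these values of $\sigma_v$, over all far pairs, exceeds $P/(\delta\xi)$. By Markov's inequality, this happens with probability at most $8\ell\delta^2/P^2\le\delta^2/9$.

Let $W_t$ be the resulting diagonal matrices, and put $N'=\sum_te^{itA}W_t$. As $\|\psi_v\|\le1$, the matrix $N'$ is within $\delta/3$ of $N$. Conditionally on all the $V_{bb'}$, discarding preserves independence, symmetry and the covariance bound. Hence $\|N'\|_{(4)}\le4$ by (5). The decision at $v$ uses a ball of radius $K(P/\delta)^{O(1)}$.

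**Recovering $N'$.** Let $\zeta$ be a diagonal matrix of fresh signs. Apply Lemma 3 to real and imaginary parts, with a fixed power of $P/\delta$ in place of $P$. It shows that
$$X_{bb'}=\sum_tV_{bb'}^t\,W_t\zeta\,V_{bb'}^{-t}$$
is $(P/\delta)$-simulable. By Lemma 1, so is
$$Z_\zeta=\sum_{b,b'\text{ far}}\chi_b(A)\,X_{bb'}\,\chi_{b'}(A)\,\zeta\,d_b^{-1}.$$
By (11) and $\sum_t\|W_t\|\le P\sqrt K$,
$$\Big\|Z_\zeta-\sum_b\chi_b(A)\,N'\,\zeta F_b\zeta\,d_b^{-1}\Big\|_{(2)}\le CPK^{3/2}\xi^{k-2}\le C\delta P^{9-5k/2}\le\delta/3 .$$
Here we used $K\le P^k$ and $k\ge5$.

The average of $s$ independent copies of $\zeta F_b\zeta$ differs from $d_b$ by at most $1$ in operator norm and $s^{-1/2}$ in $\|\cdot\|_{(2)}$. The difference is therefore at most $s^{-1/4}$ in $\|\cdot\|_{(4)}$. So the average of the $Z_\zeta$ is within $\delta/3+C\xi^{-1}s^{-1/4}$ of $\sum_b\chi_b(A)N'=N'$. For a polynomial $s$, it is within $\delta$ of $N$. ∎

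## Appendix C. Small Singular Values

**Lemma 5.** Let $M$ be an $n\times n$ matrix whose columns $x_w$ are independent circular complex Gaussian vectors with covariances $\rho_w$, where $\operatorname{tr}\rho_w\le1$. Put
$$\delta_1=\frac1n\Big\|\sum_w\rho_w-I\Big\|_{\rm tr},\qquad\delta_2=\frac1n\sum_w\|\rho_w\|.$$
For $\gamma\in(0,1]$,
$$\frac\gamma n\,\mathbb E\operatorname{tr}(MM^*+\gamma)^{-1}\le\sqrt\gamma+5\gamma^{-3}\big(\delta_1+\sqrt{\delta_2}\big).$$

*Proof.* Let $R=(MM^*+\gamma)^{-1}$, $R'=(M^*M+\gamma)^{-1}$, and
$$g_w=1-x_w^*Rx_w=\gamma R'_{ww}\in[0,1].$$
The derivative of $g_w$ when column $w'$ moves in direction $y$ is $-2\gamma\operatorname{Re}(R'_{ww'}\,y^*MR'e_w)$. Since $\|MR'\|\le1/(2\sqrt\gamma)$, its modulus is at most $\sqrt\gamma\,|R'_{ww'}|\,\|y\|$. The Gaussian Poincaré inequality gives $\sum_w\operatorname{Var}g_w\le n\delta_2/\gamma$. Therefore
$$\kappa:=\frac1n\sum_w\mathbb E|g_w-\mathbb Eg_w|\le\sqrt{\delta_2/\gamma}.$$

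The complex derivative of $[Rx_w]_i$ in $[x_w]_j$ is $g_wR_{ij}$. Gaussian integration by parts thus gives
$$\mathbb E[Rx_wx_w^*]=\mathbb E[g_wR]\,\rho_w. \tag{12}$$
Put $\bar R=\mathbb ER$, $q_w=\operatorname{tr}(\bar R\rho_w)$ and $h_w=1/(1+q_w)$. Taking the trace of (12) yields
$$|(1+q_w)\mathbb Eg_w-1|\le\gamma^{-1}\mathbb E|g_w-\mathbb Eg_w|,$$
so $\sum_w\mathbb E|g_w-h_w|\le2n\kappa/\gamma$.

Summing (12) over $w$ gives $I=\gamma\bar R+\sum_w\mathbb E[g_wR]\rho_w$. Hence $B=\gamma I+\sum_wh_w\rho_w$ satisfies $\|\bar RB-I\|_{\rm tr}\le2n\kappa/\gamma^2$, and
$$\operatorname{tr}\bar R\le\operatorname{tr}B^{-1}+2n\kappa/\gamma^3. \tag{13}$$

Let $b_i$ be an orthonormal eigenbasis of $B$. Put $\pi_{iw}=b_i^*\rho_wb_i$, $r_i=\sum_w\pi_{iw}$ and $f_w=1/(\gamma+h_w)$. Then $\sum_i\pi_{iw}\le1$ and $\sum_i|r_i-1|\le n\delta_1$. On $[0,\infty)$, the function $1/(\gamma+x)$ is convex, bounded by $1/\gamma$, and $\gamma^{-2}$-Lipschitz. Jensen's inequality with weights $\pi_{iw}/r_i$ therefore gives
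$$\frac1{\gamma+\sum_w\pi_{iw}h_w}\le\sum_w\pi_{iw}f_w+\frac{2|r_i-1|}{\gamma^2}.$$
This also holds when $r_i=0$.

Sum over $i$ and use (13). With $\bar f=\frac1n\sum f_w$ and $E=2\kappa/\gamma^3+3\delta_1/\gamma^2$, we obtain
$$\frac1n\operatorname{tr}\bar R\le\bar f+E,\qquad\frac1n\sum_wq_w\le\frac1n\operatorname{tr}\bar R+\frac{\delta_1}\gamma\le\bar f+E.$$
Finally,
$$1+q_w-f_w=\frac\gamma{h_w(h_w+\gamma)}\ge\gamma f_w^2,$$
so $\gamma\bar f^2\le1+E$. It follows that $\frac\gamma n\operatorname{tr}\bar R\le\sqrt\gamma\,(1+\tfrac32E)$, which implies the claim. ∎

## Appendix D. Proof of Theorem 1

Set $\gamma=(\sqrt\eta/30)^{12}$ and $\beta=\gamma^7/625$. Let $K$ be the least power of two with
$$K\ge\frac{80D}{\beta\varepsilon\sqrt{\gamma\eta}}.$$
Put $P=P_0K^{1/k}/\beta$, $s=\lceil\beta^{-2}\rceil$, $m=\lceil3K/\beta^2\rceil$ and $r=\lceil m\log m\rceil$. Note that $r\le KP^{O(1)}$.

A component with at most $r$ nodes is visible from each of its nodes, and we diagonalize it exactly using Lemma 2(b). Leakage is an average over components. We may therefore assume that every component, and hence every $r$-ball, has more than $r$ nodes.

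**Clusters.** Mark each node with probability $1/m$. Call a node a *center* if it is marked or has no marked node within distance $r$. The expected number of centers is at most $2n/m$. Assign each node to its nearest center, breaking ties by the seeds of the centers. This gives connected cells of radius at most $r$.

In a rooted spanning tree of each cell, repeatedly remove a minimal descendant subtree with at least $m$ nodes. The resulting *clusters* are connected and have at most $Dm$ nodes. At most one per cell has fewer than $m$ nodes. They are determined within radius $O(r)$, and their expected number is at most $3n/m$.

**A square matrix of packets.** Take $s$ independent copies $N_1,\dots,N_s$ of $N$. Sort the $sn$ packets into groups $g$, indexed by a cluster and a frequency. The number $J$ of groups satisfies $\mathbb EJ\le\beta^2n$.

Let $a_g$ be the number of packets in group $g$. Within a cluster, the numbers $a_g/s$ sum to the size of the cluster. Round them up or down to integers $n_g$ with the same sum, and assign $n_g$ nodes of the cluster to group $g$. Note that $n_g\le a_g$. For a node $w$ assigned to $g$, put
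$$x_w=a_g^{-1/2}\sum_{\psi\in g}\Gamma_{\psi w}\,\psi,$$
with fresh standard complex Gaussians $\Gamma_{\psi w}$. Let $M$ have columns $x_w$. Let $\Lambda_0$ be the diagonal matrix of their group frequencies, and put $\Lambda=2D\Lambda_0$.

We have $M=\sum_iN_i\Gamma_i$, where each $\Gamma_i$ is block diagonal over the clusters. Up to permutations and zero rows and columns, $\Gamma_i$ is a direct sum of Gaussian matrices with both dimensions at most $a_g$, scaled by $a_g^{-1/2}$. Hence $\|\Gamma_i\|_{(q)}=O(\sqrt q)$. Lemma 2(b) shows that $\Gamma_i$ is $P$-simulable. By Lemmas 1 and 4, so is $M$. Moreover, (10) and $n_g\le a_g$ give
$$\|AM-M\Lambda_0\|_{(2)}\le14\sqrt s/K\le20/(\beta K). \tag{14}$$

**Its singular values.** Condition on everything except the Gaussians. The columns of group $g$ have covariance $\rho_g=a_g^{-1}\sum_{\psi\in g}\psi\psi^*$, of trace at most $1$. Put $\Phi_g=s^{-1}\sum_{\psi\in g}\psi\psi^*$ and $\Phi=\sum_g\Phi_g$. By the rounding, $\|n_g\rho_g-\Phi_g\|_{\rm tr}\le1$.

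By (10) and independence, $\|\Phi-I\|_{(2)}\le s^{-1/2}+\beta\le2\beta$. Since the $\Phi_g$ are positive semidefinite, $\sum_g\|\Phi_g\|_F^2\le\|\Phi\|_F^2$. The quantities in Lemma 5 therefore satisfy
$$n\delta_1\le J+\|\Phi-I\|_{\rm tr},\qquad n\delta_2\le J+\sqrt J\,\|\Phi\|_F.$$
Thus $\mathbb E\delta_1\le3\beta$ and $\mathbb E\delta_2\le4\beta$. Lemma 5 now gives
$$\frac\gamma n\mathbb E\operatorname{tr}(MM^*+\gamma)^{-1}\le\sqrt\gamma+25\gamma^{-3}\sqrt\beta=2\sqrt\gamma. \tag{15}$$

**Its polar factor.** Write $M=U_0|M|$ with $U_0$ unitary. If $M$ is singular, choose $U_0$ uniformly among the possibilities; it is used only in the analysis. By Lemma 1, $W=M(M^*M+\gamma)^{-1/2}$ is $P$-simulable. From (15) and $(1-x)^2\le1-x^2$ on $[0,1]$,
$$\|U_0-W\|_{(2)}\le\sqrt2\,\gamma^{1/4}. \tag{16}$$

Apply (3) with $X=Y=\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$, $Z=A\oplus\Lambda_0$ and $f(x)=x/\sqrt{x^2+\gamma}$. Together with (14), this gives
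$$\|SW-W\Lambda\|_{(2)}\le\frac{40D}{\beta\sqrt\gamma\,K}\le\frac{\varepsilon\sqrt\eta}2. \tag{17}$$

**The circuit.** Write $U_0=e^{i\Theta}$, with the spectrum of $\Theta$ in $(-\pi,\pi]$. The law of $U_0$ is invariant under multiplication by unit scalars, so the expected eigenvalue distribution of $\Theta$ is uniform.

Put $\tau=\gamma^{1/6}$. Let $f_1(x)$ be $x/\tau$ clipped to $[-1,1]$. Let $f_2(x)$ be obtained by clipping $x$ to $[-\cos\tau,\cos\tau]$ and taking the arccosine. Their Lipschitz constants are at most $1/\tau$ and $2/\tau$. We have $f_1(\sin\theta)f_2(\cos\theta)=\theta$ unless $\theta$ is within $2\tau$ of $\{0,\pm\pi\}$, where the error is at most $\pi$.

By Lemma 1, the Hermitian matrix
$$\Theta'=\operatorname{Re}\big[f_1(\operatorname{Im}W)\,f_2(\operatorname{Re}W)\big]$$
is $P$-simulable. By (3) and (16),
$$\|\Theta'-\Theta\|_{(2)}\le4\sqrt\tau+8\gamma^{1/4}/\tau=12\gamma^{1/12}.$$
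Let $U$ be a circuit within $\gamma^{1/12}$ of $e^{i\Theta'}$, as in Definition 3. Then $\|U-W\|_{(2)}\le15\gamma^{1/12}=\sqrt\eta/2$. Chebyshev's inequality and (17) yield
$$\big(\mathbb E\operatorname{leak}_\varepsilon(U,\Lambda)\big)^{1/2}\le\|U-W\|_{(2)}+\varepsilon^{-1}\|SW-W\Lambda\|_{(2)}\le\sqrt\eta.$$

The cost is $KP^{O(1)}\le C\eta^{-O(1)}K^{1+c_1/k}$ for an absolute constant $c_1$, and $K\le C\eta^{-O(1)}/\varepsilon$. Choosing $k\ge\max(5,c_1,c_1/\alpha)$ completes the proof. ∎

## Appendix E. Proof of Theorem 2

Put $X=(3I-S)/(2\sqrt2)$. By McKay's theorem [23], as the girth tends to infinity, the eigenvalue distribution of $X$ converges to a fixed measure with a density on $[-1,1]$. So there is $b=b(\eta)\in(0,1/4)$ such that, for large girth, at most $(1-\eta)n/4$ eigenvalues lie outside $[-1+2b,1-2b]$.

Put $j=\lceil32/(1-\eta)\rceil$ and $t_0=\lfloor\sqrt b/(26j^2\varepsilon)\rfloor$. By taking $c_\eta$ small, we may assume that $\varepsilon<b$, that $t_0$ is large in terms of $\eta$, and that the girth exceeds $52j^2t_0$.

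The band $|S-\lambda_v|\le\varepsilon$ corresponds to an interval $I_v$ of length at most $\varepsilon$ for $X$. Let $\Pi_v$ be its spectral projection. Call $v$ *central* if $I_v$ meets $[-1+2b,1-2b]$. Since the $u_v$ are orthonormal, the other nodes contribute at most $(1-\eta)n/4$ to $\sum_v\|\Pi_vu_v\|^2$. Hence
$$\sum_{v\text{ central}}\|\Pi_vu_v\|^2\ge\tfrac34(1-\eta)n. \tag{18}$$

Fix a central $v$. Then $I_v\subset[-1+b,1-b]$, so $I_v$ consists of the cosines of an interval of angles of length at most $\varepsilon/\sqrt b$. Let $\theta_0$ be one of these angles. By Dirichlet's approximation theorem, some $t\in\{t_0,2t_0,\dots,13jt_0\}$ has $t\theta_0$ within $1/(2j)$ of $2\pi\mathbb Z$. For $1\le a\le j$, the angle $at\theta$ is then within $1$ of $2\pi\mathbb Z$ throughout the interval.

Let $\mathsf T_i$ be the Chebyshev polynomials, and put
$$F=\Big(\sum_{a=1}^j\mathsf T_{at}\Big)^2=\frac j2+\sum_{i=t}^{2jt}c_i\mathsf T_i,\qquad c_i\ge0,\quad\sum_ic_i\le j^2.$$
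Then $F\ge0$ on $\mathbb R$, and $F\ge j^2/4$ on $I_v$.

Let $A_i$ count non-backtracking walks of length $i$. The three-term recurrence for these matrices gives, for $i\ge1$,
$$2\,\mathsf T_i(X)=2^{-i/2}(A_i-A_{i-2}-A_{i-4}-\cdots).$$
When the girth exceeds $2i$, two nodes are joined by at most one such walk of length at most $i$. So all entries of $\mathsf T_i(X)$ have modulus at most $2^{-i/2}$.

Put $m_0=2^{t_0/2}/(2j)$. Every $y$ with $\|y\|\le1$ and at most $m_0$ nonzero entries then satisfies
$$\tfrac{j^2}4\|\Pi_vy\|^2\le\langle y,F(X)y\rangle\le\tfrac j2+j^2m_02^{-t_0/2}=j.$$
Split $u_v=u_v'+u_v''$, where $u_v'$ keeps the entries of squared modulus at least $1/m_0$. Then $\|\Pi_vu_v\|^2\le8/j+2\|u_v''\|^2$. With (18), this gives
$$\sum_v\|u_v''\|^2\ge(1-\eta)n/4.$$

The entropy $\mathcal H(U)=-\sum_{v,w}|U_{wv}|^2\log_2|U_{wv}|^2$ is therefore at least $\frac{1-\eta}4\,n\log_2m_0$. Ailon [16, inequality (2.1)] showed that multiplying a unitary matrix by one butterfly raises $\mathcal H$ by at most $2$. Since $\mathcal H(I)=0$,
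$$m\ge\frac{1-\eta}8\,n\Big(\frac{t_0}2-\log_2(2j)\Big)\ge c_\eta\,\frac n\varepsilon .\qquad∎$$

## Appendix F. Proofs of Theorems 3 and 4

*Theorem 3.* The pair $(\lambda_v,u_v)$ is determined by the seeded $2T$-ball at $v$. Averaging $f(\lambda_v,u_v^*x)$ over the seeds therefore defines a function $\bar f:\Omega_{2T}\to[0,1]$ with $\int f\,d\nu_{G_i,x_i}=\int\bar f\,d\mu_i$. As $\|u_v\|=1$, this function is $L$-Lipschitz in the signal on each ball. Its values differ by at most $1$, so it is $L$-Lipschitz for the metric with $a=1/L$. Integrating over a coupling of $\mu_1$ and $\mu_2$, as in [2, Theorem 2], gives the bound. ∎

*Theorem 4.* Each layer acts by phases on single nodes and by $2\times2$ unitaries on the edges of a measurable matching. The involution defined by the matching preserves the measure. So each layer is an invertible isometry of $L^2(\mathbf G^+)$, which proves the first claim.

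For a polynomial $h$ in two variables, $\mathbb E\langle u_v,h(S,\lambda_v)u_v\rangle$ is the expectation of a bounded function of a ball of fixed radius. Its values on $G_j$ thus converge to its value on $\mathbf G$. By uniform approximation, the same holds for continuous $h$ on $[0,2D]^2$. If $0\le h(\lambda,\lambda')\le\mathbf 1_{\{|\lambda-\lambda'|>\varepsilon\}}$, the limit is at most $\eta$ by Theorem 1. Letting $h$ increase to this indicator proves the second claim.

For Lipschitz $f$ with values in $[0,1]$, the function $\bar f$ above is bounded and continuous on $\Omega_{2T}$. Its integrals converge by hypothesis, which proves the third claim. ∎
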